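# Worst-Case Rates of ℓ₁ Penalized Support Vector Machines and the Concave Majorant of the Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study support vector machine loss with an ℓ₁ penalty over an arbitrary system of base functions, under the margin condition and with no compatibility condition. Regard the minimax risk over all designs as a function of a bound $B$ on the ℓ₁ norm of Bayes rule. We prove an adaptive oracle inequality for the clipped estimator whose estimation error is, up to logarithms, the least concave majorant of this function. For each fixed $B$ that allows a non-constant Bayes rule, no calibrated convex loss with a non-random regularization parameter has a better worst-case rate, up to logarithms. For systems of sets and bounded noise, this rate is the hereditary discrepancy divided by the sample size, again up to logarithms.

*Key words and phrases.* Binary classification, hinge loss, margin, oracle inequality, shattering, discrepancy.

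## 1 Introduction

Let $(X,Y)$ have unknown law $P$ on $\mathcal X\times\{-1,+1\}$. We call the law $Q$ of $X$ the *design*, and put

$$\eta(x)=P(Y=1\mid X=x),\qquad \mu=|2\eta-1|.$$

A function $f:\mathcal X\to\mathbf R$ predicts the label $\operatorname{sign}f(x)$, where $\operatorname{sign}0=+1$. Bayes rule is $f^*=\operatorname{sign}(2\eta-1)$. The prediction error of $f$ exceeds that of $f^*$ by

$$\mathcal E_0(f)=\int\mu\,1\{\operatorname{sign}f\ne f^*\}\,dQ .$$

The data are $n\ge8$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The empirical support vector machine (SVM) loss and the SVM excess risk are

$$R_n(f)=\frac1n\sum_{i=1}^n(1-Y_if(X_i))_+,\qquad \mathcal E(f)=\mathbb ER_n(f)-\mathbb ER_n(f^*).$$

Write $[f]$ for $f$ clipped to $[-1,1]$. Clipping changes no prediction and does not increase $R_n$. Moreover,

$$\mathcal E_0(f)\le\mathcal E([f])=\int\mu\,(1-f^*[f])\,dQ\le\mathcal E(f).\tag{1}$$

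Let $\Psi$ be a system of functions on $\mathcal X$. It may be finite, of any size. It may also be countable, provided it has finitely many restrictions to each finite set, as systems of indicators do. For $f$ in the span of $\Psi$ and the constants, put

$$I(f)=\inf\Big\{\sum_{k\ge1}|\alpha_k|:\ f=\alpha_0+\sum_{k\ge1}\alpha_k\psi_k,\ \psi_k\in\Psi\Big\},$$

the sums being finite. The ℓ₁ penalized SVM estimator is any measurable choice of

$$\hat f_\lambda\in\arg\min_f\{R_n(f)+\lambda I(f)\}.\tag{2}$$

Tarigan and van de Geer (2004) studied such an estimator as a computationally feasible substitute for empirical risk minimization, and showed that it adapts to complexity and noise level. Their theorem needs a compatibility condition (their Condition B), which ties the coefficients of a function to its $L_1(Q)$ norm. They verified it for linearly independent systems. They also pointed out that the systems best suited to a $\pm1$-valued Bayes rule tend to be linearly dependent, and left that case open.

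We determine, up to logarithms, the worst-case rate of (2) for every system. Let $V(B)$ be the largest number of points on which all labelings are interpolated by functions with $I(f)\le B$. Suppose that Bayes rule agrees almost surely with such a function, and that the margin parameter is $\kappa$. Up to a logarithm, the minimax risk over all designs is then

$$r_n(B)=\Big(\frac{V(B)\wedge n}{n}\Big)^{\kappa/(2\kappa-1)},$$

provided $V(B)\ge2$. Our main result is that the SVM replaces $r_n$ by its *least concave majorant* $\bar r_n$.

The upper bound is an adaptive oracle inequality with estimation error at most of order $\bar r_n(B)\log^3n$. It assumes only the margin condition. The lower bound holds for each fixed $B$ with $V(B)\ge2$, every calibrated convex loss and every non-random $\lambda$. We extend it to data-driven $\lambda$ in two situations. For example, if $V(B)\asymp B^p$, the exponent of $1/n$ for the best tuned SVM is

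$$\min\Big\{\frac{\kappa}{2\kappa-1},\ \frac1p\Big\}.\tag{3}$$

It is therefore minimax up to logarithms exactly when $p\le2-1/\kappa$.

Fast rates under the margin condition go back to Mammen and Tsybakov (1999) and Tsybakov (2004). For convex losses, see Blanchard, Lugosi and Vayatis (2003), Bartlett, Jordan and McAuliffe (2006), Steinwart and Scovel (2007), Blanchard, Bousquet and Massart (2008), Alquier, Cottet and Lecué (2019) and Schölpple, Liu and Steinwart (2026). The usual method bounds the variance of the excess loss by a power of its mean and localizes in $L_2$. With entropy of order $\epsilon^{-p}$, $0<p<2$, it gives the exponent $\kappa/(2\kappa-1+p/2)$ for SVM loss, which is always smaller than (3). We instead write the excess SVM loss as a mixture of excess classification losses over small finite families.

The closest upper bound we know is that of Daskalakis and Golowich (2022). They obtain the exponent $\min\{1,1/p\}$ for noiseless online regression, in terms of the sequential fat-shattering dimension. For systems of sets, $V$ is essentially the $\gamma$-VC dimension of Alon, Gonen, Hazan and Moran (2021), who bounded it by discrepancy; see also da Cunha, Larsen and Zou (2026). Ben-David, Loker, Srebro and Sridharan (2012) showed that hinge loss is essentially the best convex loss for approximation. Our lower bound is a counterpart for estimation.

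Section 2 states the main theorems, and Section 3 discusses the margin condition and the function $V$. Section 4 gives examples, and shows how a linear constraint avoids the majorant for partitions. The main proofs are in Sections 5 and 6. The letters $c$ and $C$ denote positive universal constants.

## 2 Conditions and main theorems

We use the margin condition in the following form.

**Condition A.** *There are constants $\sigma\ge1$ and $1\le\kappa<\infty$ such that for all measurable $A\subset\mathcal X$,*

$$\int_A\mu\,dQ\ge\big(Q(A)/\sigma\big)^\kappa .$$

We write $\theta=\kappa/(2\kappa-1)\in(\frac12,1]$.

Call $x_1,\dots,x_k$ *$t$-shattered* if for each $\varepsilon\in\{\pm1\}^k$ there is an $f$ with $I(f)\le t$ and $f(x_i)=\varepsilon_i$ for all $i$. Let $V(t)\ge1$ be the supremum of the sizes of $t$-shattered sets, and let

$$r_n(t)=\big((V(t)\wedge n)/n\big)^\theta .$$

The least concave majorant $\bar r_n$ of $r_n$ on $[0,\infty)$ satisfies, for $B>0$,

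$$\sup_{s\ge1}\frac{r_n(sB)}s\ \le\ \bar r_n(B)\ \le\ 2\sup_{s\ge1}\frac{r_n(sB)}s.\tag{4}$$

The first inequality follows from concavity. For the second, $r_n(t)$ is at most $1+t/B$ times the supremum.

To keep track of logarithms we use $\omega(z)=z\log^2(e^2/z)$, which is increasing on $(0,1]$. The estimation error is

$$\Delta_n(B)=\int_1^\infty\omega(r_n(sB))\frac{ds}{s^2}=B\int_B^\infty\omega(r_n(t))\frac{dt}{t^2}.$$

Note that $\Delta_n(B)/B$ is non-increasing. Since $n^{-\theta}\le r_n(sB)\le1\wedge s\bar r_n(B)$, splitting the integral at $s=1/\bar r_n(B)$ gives

$$\omega(n^{-\theta})\le\Delta_n(B)\le\bar r_n(B)\log^3(e^2n).\tag{5}$$

The adaptive estimator $\tilde f_n$ is obtained by the usual hold-out method. Compute $[\hat f_\lambda]$ from the first $\lceil n/2\rceil$ observations, for $\lambda=2^j$, $j=-n,\dots,n$. Keep the one with the smallest SVM loss on the other observations.

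**Theorem 2.1** *Suppose Condition A holds.*

*(a) If $B>0$ and $\lambda\ge2880\,\sigma\Delta_n(B)/B$, then*

$$\mathbb E\,\mathcal E([\hat f_\lambda])\le2\inf_f\{\mathcal E(f)+\lambda I(f)\}+2\lambda B .$$

*(b) For all $1\le B\le2^{n/2}$,*

$$\mathbb E\,\mathcal E(\tilde f_n)\le4\inf_{I(f)\le B}\mathcal E(f)+C\sigma\Delta_n(B).$$

To assess the estimation error, we consider distributions without approximation error. Fix $\kappa$ and $\sigma\ge2$. Let $\mathcal P(B)$ consist of all $P$ that satisfy Condition A and for which $f^*=f$ $Q$-a.s., for some $f$ with $I(f)\le B$. The minimax risk is

$$M_n(B)=\inf_{\hat f}\sup_{P\in\mathcal P(B)}\mathbb E\,\mathcal E_0(\hat f).$$

The next result adapts the standard arguments for VC classes (see Massart and Nédélec (2006)).

**Theorem 2.2** *If $V(B)\ge2$, then $c\,r_n(B)\le M_n(B)\le C\sigma\,r_n(B)\log n$.*

In the lower bound for (2), we allow other losses as well.

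**Condition L.** *The function $\ell:\mathbf R\to[0,\infty)$ is convex, and differentiable at $0$ with $\ell'(0)=-1$.*

Up to a scale factor, these are all the convex classification calibrated losses (Bartlett, Jordan and McAuliffe (2006)). The loss may depend on $n$. For $\lambda>0$, let $\hat f^\ell_\lambda$ be any minimizer of

$$\frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\lambda I(f).$$

A minimizer exists if both labels occur. If all labels are equal, we take the estimator to be that label, here and in (2).

The *separation cost* of two points is

$$b(x,x')=2\big/\max_{\psi\in\Psi}|\psi(x)-\psi(x')| .$$

It is the smallest $I(f)$ with $f(x)=1$ and $f(x')=-1$. Thus $V(B)\ge2$ if and only if some separation cost is at most $B$.

**Theorem 2.3** *Let $b\le B$ be a separation cost, and let $\ell$ satisfy Condition L.*

*(a) For every non-random $\lambda>0$,*

$$\sup_{P\in\mathcal P(B)}\mathbb E\,\mathcal E_0(\hat f^\ell_\lambda)\ \ge\ c\,\bar r_n(b)\ \ge\ c\,\frac bB\,\bar r_n(B).$$

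*(b) Add one binary covariate: replace $\mathcal X$ by $\mathcal X\times\{0,1\}$, and adjoin $\psi_*(x,z)=2z/B$ to $\Psi$. This at most doubles $V$. For the enlarged system there is a $P\in\mathcal P(B)$, not depending on $\ell$, such that*

$$\mathbb E\inf_{\lambda>0}\mathcal E_0(\hat f^\ell_\lambda)\ge c\,\bar r_n(B).$$

*(c) Suppose $\Psi$ consists of indicators, so that $b=2$. For SVM loss and every data-driven choice $\hat\lambda$,*

$$\sup_{P\in\mathcal P(2)}\mathbb E\,\mathcal E([\hat f_{\hat\lambda}])\ge c\,\bar r_n(2)/\log n .$$

Inequality (4) also holds for $M_n$ and its least concave majorant $\bar M_n$. The three theorems therefore combine as follows.

**Corollary 2.1** *For every system $\Psi$ and every separation cost $b\le B$,*

$$\frac{c\,b}{\sigma B\log n}\,\bar M_n(B)\ \le\ \inf_{\lambda>0}\sup_{P\in\mathcal P(B)}\mathbb E\,\mathcal E_0(\hat f_\lambda)\ \le\ C\sigma(\log n)^3\,\bar M_n(B).$$

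**Remark 2.1** For a fixed system and fixed $B$, the factor $b/B$ does not affect the rate. For finitely many continuous functions on a connected space, every $B\ge b$ is itself a separation cost, and the factor disappears.

**Remark 2.2** The majorant arises from two opposing errors. At level $\lambda$, fitting the noise costs about $\sup_t\{r_n(t)-\lambda t\}$, while shrinkage costs about $\lambda B$. The infimum of their sum over $\lambda$ is $\bar r_n(B)$.

**Remark 2.3** The proof of Theorem 2.1 applies to any seminorm $I$ that vanishes on the constants, and to minimization over any subset of the span, provided minimizers exist. The infimum over $f$ is then taken over that subset.

**Remark 2.4** The lower bounds concern the unconstrained estimator with a free intercept, and they use finitely supported designs. For a particular design the rate can be better, so Theorem 2.1 does not contain the theorem of Tarigan and van de Geer (2004). Outside cases (b) and (c), we do not claim that a data-driven $\lambda$ cannot beat $\bar r_n$.

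## 3 A discussion of the conditions

### 3.1 On Condition A

Let $|f|\le1$. Apply Condition A to the sets $\{|f-f^*|>z\}$, integrate over $0<z<2$, and use Jensen's inequality. This gives

$$\mathcal E(f)\ge2\big(\|f-f^*\|_1/(2\sigma)\big)^\kappa ,$$

where $\|\cdot\|_1$ is the $L_1(Q)$ norm. Conversely, this inequality for $\pm1$-valued $f$ is Condition A. So Condition A is the margin condition of Tarigan and van de Geer (2004), imposed on the functions bounded by one.

It holds with $\kappa=(a+1)/a$ if $Q(\mu\le z)=O(z^a)$. For $\kappa=1$ it is the bounded noise condition $\mu\ge1/\sigma$ a.s. Because we clip, nothing is required near $\eta=0$ or $\eta=1$.

### 3.2 On the function $V$

Exact interpolation in the definition of $V$ may be replaced by separation with margin one. Thus $V(t)$ is the fat-shattering dimension of $\{I\le1\}$ at scale $1/t$.

**Lemma 3.1** *Suppose that for each $\varepsilon\in\{\pm1\}^k$ there is an $f_\varepsilon$ with $I(f_\varepsilon)\le t$ and $\varepsilon_if_\varepsilon(x_i)\ge1$ for all $i$. Then $x_1,\dots,x_k$ are $t$-shattered.*

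**Proof.** For each $a\in\mathbf R^k$ we have $\max_\varepsilon\sum_ia_if_\varepsilon(x_i)\ge\sum_i|a_i|$. By the separation theorem, the convex hull of the vectors $(f_\varepsilon(x_i))_i$ contains $[-1,1]^k$. □

Now let $|\psi|\le1$ for all $\psi\in\Psi$. The *hereditary discrepancy* on $n$ points is

$$D(n)=\sup_{S\subset\mathcal X,\ |S|\le n}\ \min_{\varepsilon\in\{\pm1\}^S}\ \max_{\psi\in\Psi\cup\{1\}}\Big|\sum_{x\in S}\varepsilon_x\psi(x)\Big| .$$

The first inequality below is as in Alon, Gonen, Hazan and Moran (2021). For the second we use partial coloring by linear programming, an idea of Eldan and Singh (2018).

**Lemma 3.2** *Let $D^*=\sup_{t\ge1}(V(t)\wedge n)/t$. Then $D^*/3\le D(n)\le CD^*\log n$.*

**Proof.** Take $k\le n$ points that are $t$-shattered, with $t\ge1$, and signs $\varepsilon$ of discrepancy at most $D(n)$. Interpolate these signs with coefficients of ℓ₁ norm at most $t$. The intercept is then at most $1+t$ in absolute value, so

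$$k=\sum_i\varepsilon_if(x_i)\le(2t+1)D(n)\le3tD(n).$$

For the second inequality, take $k\le n$ points, $y\in(-1,1)^k$ and $\Gamma>0$. For $\varepsilon\in\{\pm1\}^k$, let $a$ maximize $\sum_i\varepsilon_ia_i$ subject to

$$|y_i+a_i|\le1\quad(i\le k),\qquad\Big|\sum_ia_i\psi(x_i)\Big|\le\Gamma\quad(\psi\in\Psi\cup\{1\}).$$

The Kuhn–Tucker conditions give $\varepsilon_i=f(x_i)+\zeta_i$, where $f=\sum_\psi\alpha_\psi\psi$ satisfies $\sum_ia_if(x_i)=\Gamma\sum_\psi|\alpha_\psi|$. Here $\zeta_ia_i\ge0$, and $\zeta_i=0$ unless $|y_i+a_i|=1$. Hence $\sum_\psi|\alpha_\psi|\le t:=2k/\Gamma$.

Suppose that for every $\varepsilon$, fewer than $k/4$ coordinates of $y+a$ equal $\pm1$. Then $t\ge1$, and every $\varepsilon$ is interpolated, outside fewer than $k/4$ points, by an $f$ with $I(f)\le t$. Apply Lemma 5.3 below to these partial labelings, with $v=V(t)\wedge k$. The Hamming balls of radius $k/4$ around the completions cover $\{\pm1\}^k$. Each ball has at most $2^ke^{-k/8}$ elements. So $2v\log^2(ek/v)\ge k/8$, which gives $v\ge ck$ and $D^*\ge c\Gamma/2$.

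With $\Gamma=CD^*$ and $C$ large, some $\varepsilon$ therefore moves at least a quarter of the coordinates to $\pm1$. Start from $y=0$, freeze these coordinates, and repeat on the others. After at most $C\log n$ rounds all points have a sign. Each round adds at most $\Gamma$ to the discrepancy. □

For $\kappa=1$, (4) gives $D^*/n\le\bar r_n(2)\le4D^*/n$. Theorems 2.1 and 2.3 now yield the following.

**Corollary 3.1** *Let $\Psi$ consist of indicators, not all constant, and let $\kappa=1$. Then*

$$\frac{c\,D(n)}{n\log n}\le\inf_{\lambda>0}\sup_{P\in\mathcal P(2)}\mathbb E\,\mathcal E_0(\hat f_\lambda)\le\frac{C\sigma D(n)\log^3n}{n}.$$

The familiar bound without a margin condition is the Rademacher complexity, which averages over the signs. Under bounded noise, the average is replaced by the minimum.

## 4 Examples: half-spaces, boxes and partitions

### 4.1 Half-spaces

Suppose $V(t)\asymp t^p$ for $t\ge b$, where $b$ is a separation cost. By (4), for $B\ge b$,

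$$\bar r_n(B)\asymp1\wedge(B^p/n)^{\min\{\theta,1/p\}},$$

which proves (3). If $p\theta>1$, no logarithm is lost. Indeed, the substitution $t=n^{1/p}z$ gives

$$\Delta_n(B)\lesssim Bn^{-1/p}\int_0^\infty\omega(1\wedge z^{p\theta})\frac{dz}{z^2}\lesssim Bn^{-1/p}.$$

Let $\Psi$ consist of the indicators of the half-spaces of $\mathbf R^d$ with rational parameters. The $\gamma$-VC dimension is the largest number of points on which convex combinations of the functions $2\psi-1$ realize all labelings with margin $\gamma$. Alon, Gonen, Hazan and Moran (2021) prove that for half-spaces it has exact order $\gamma^{-2d/(d+1)}$. By Lemma 3.1 and the bound on the intercept used in Lemma 3.2, $V(t)$ lies between its values at $\gamma=C/t$ and $\gamma=c/t$. Hence $p=2d/(d+1)$.

**Corollary 4.1** *Take the half-spaces of $\mathbf R^d$ and fix $B\ge2$. The minimax risk over $\mathcal P(B)$ is $n^{-\kappa/(2\kappa-1)}$ up to a logarithm. If $\kappa\ge(d+1)/2$, then $\tilde f_n$ attains it up to logarithms. If $\kappa<(d+1)/2$, then*

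$$\inf_{\lambda>0}\sup_{P\in\mathcal P(B)}\mathbb E\,\mathcal E_0(\hat f_\lambda)\asymp n^{-\frac{d+1}{2d}} .$$

*In that case $\tilde f_n$ attains this order, and no loss satisfying Condition L improves on it with a non-random $\lambda$. The constants depend on $d,\kappa,\sigma$ and $B$.*

For $d=2$ and $\kappa=1$, localization in $L_2$ gives $n^{-3/5}$. The exact rate is $n^{-3/4}$, and the minimax exponent is $1$.

### 4.2 Boxes and sparse features

For systems bounded by one, Theorem 2.1 and Lemma 3.2 give, for all $B\ge1$,

$$\mathbb E\,\mathcal E(\tilde f_n)\le4\inf_{I(f)\le B}\mathcal E(f)+C\sigma\Big(\frac{B\,D(n)}n\Big)^{\theta}\log^3n .$$

Axis-parallel boxes in $\mathbf R^d$ have $D(n)=O(\log^dn)$ (Nikolov (2017)). If $\sum_\psi|\psi(x)|\le K$ for all $x$, then $D(n)\le2(K+1)$ (Beck and Fiala (1981)).

In both cases, with $d$ or $K$ fixed, an approximation by $N$ terms with bounded coefficients has estimation error $(N/n)^{\kappa/(2\kappa-1)}$ up to logarithms. This is the order in Remark 2.6 of Tarigan and van de Geer (2004). Here it holds for every design, whatever the linear dependencies in the system.

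### 4.3 Partitions

Suppose that $f^*$ is approximated by functions that are constant on the cells of a partition, the cells being taken from $\Psi$. The majorant can then be avoided by constraining the coefficients.

Let $\psi_1,\dots,\psi_m$ take values in $[0,1]$. Define

$$\mathcal A=\Big\{a=(a_k^\pm)\in[0,\infty)^{2m}:\ \sum_k(a_k^++a_k^-)\psi_k\equiv1\Big\},\qquad f_a=\sum_k(a_k^+-a_k^-)\psi_k ,$$

and assume that $\mathcal A$ is not empty. Write $|a|=\sum_k(a_k^++a_k^-)$. A labeled partition into $N$ cells gives an $a\in\mathcal A$ with $|a|=N$. Let $\hat a$ minimize $R_n(f_a)+\lambda|a|$ over $\mathcal A$. The constraint consists of one linear equation for each distinct value of $(\psi_k(x))_k$.

**Theorem 4.1** *Suppose Condition A holds. Let $N\ge1$, $\rho=(N\log(2mn)/n)^\theta$ and $\lambda\ge16\sigma\rho/N$. Then*

$$\mathbb E\,\mathcal E(f_{\hat a})\le2\inf_{a\in\mathcal A}\{\mathcal E(f_a)+\lambda|a|\}+4\rho .$$

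So on $\mathcal A$ the ℓ₁ norm acts as a dimension, for every such system. The parameter $\lambda$ can be chosen by hold-out as in Theorem 2.1(b). In online prediction, the specialist algorithms of Freund, Schapire, Singer and Warmuth (1997) compete with partitions in a related way.

For instance, take a system of wedgelet cells (Donoho (1999)) of size polynomial in $n$. Suppose that for $N\le n$ it contains a labeled partition into at most $N$ cells with SVM excess risk $O(N^{-s\kappa})$. Optimizing over $N$ gives the rate $(\log n/n)^{\kappa s/(2\kappa s+1-s)}$. Tarigan and van de Geer (2004, Subsection 3.2.3) derive this rate speculatively. For the constrained estimator it holds without their Conditions B, C and D.

## 5 Proof of Theorems 2.1 and 4.1

Let $(X_i',Y_i')$, $i\le n$, be a second sample, and let $\varepsilon_1,\dots,\varepsilon_n$ be Rademacher variables, all independent. Put

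$$Z_i=Y_if^*(X_i),\qquad Z_i'=Y_i'f^*(X_i'),\qquad \xi_i=\big(\tfrac34\varepsilon_i-\tfrac14\big)Z_i,\qquad\mu_i=\mu(X_i).$$

Given the features, the $\xi_i$ are independent, bounded by one, and have means $-\mu_i/4$. Write $g_f=1-f^*[f]$, which takes values in $[0,2]$. Then

$$R_n([f])-R_n(f^*)=\frac1n\sum_iZ_ig_f(X_i).$$

We begin with a shifted symmetrization, as in Liang, Rakhlin and Sridharan (2015) and Zhivotovskiy and Hanneke (2018). Lemmas 5.2–5.5 then bound the resulting supremum.

**Lemma 5.1** *Let $\mathcal G$ be a family of pairs $(g,J)$, where $g$ is a function with values in $[0,2]$ and $J\ge0$ is a number. The family may depend on the set of all $2n$ features. For any random $(\hat g,\hat J)\in\mathcal G$,*

$$\mathbb E\,\frac1n\sum_iZ_i'\hat g(X_i')\le2\,\mathbb E\Big\{\frac1n\sum_iZ_i\hat g(X_i)+\hat J\Big\}+4\,\mathbb E\sup_{\mathcal G}\Big\{\frac1n\sum_i\xi_ig(X_i)-\frac J2\Big\}.$$

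**Proof.** Half the left side, minus the first expectation on the right, is at most

$$\mathbb E\sup_{\mathcal G}\Big\{\frac1n\sum_i\big(\tfrac12Z_i'g(X_i')-Z_ig(X_i)\big)-J\Big\}.$$

Exchange the $i$th observations of the two samples whenever $\varepsilon_i=1$. This preserves their joint law and the family $\mathcal G$. The $i$th summand becomes

$$\xi_ig(X_i)+\big(-\tfrac34\varepsilon_i-\tfrac14\big)Z_i'g(X_i').$$

Split the supremum in two, giving $J/2$ to each part. The two parts have the same law. □

**Lemma 5.2** *Assume Condition A, and let $H>0$ be non-random. Let $\mathcal D\subset[0,1]^n$ depend only on the features and have at most $e^H$ elements. With probability at least $1-2e^{-H}$,*

$$\max_{d\in\mathcal D}\frac1n\sum_i\xi_id_i\le5\sigma(H/n)^\theta .$$

**Proof.** By Hoeffding's inequality and a union bound, with probability at least $1-e^{-H}$,

$$\sum_i(\xi_i+\mu_i/4)d_i\le2\Big(H\sum_id_i\Big)^{1/2}\quad\text{for all }d\in\mathcal D.$$

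On this event, for every $h>0$,

$$\sum_i\xi_id_i\le\frac14\sum_i(h-\mu_i)d_i+\frac{4H}h\quad\text{for all }d\in\mathcal D.\tag{6}$$

Let $0<\rho\le1$ and $h=\rho^{1-1/\kappa}/\sigma$. Condition A with $A=\{\mu<h\}$ gives

$$\mathbb E(h-\mu_1)_+\le\sup_{z\ge0}\{\rho^{1-1/\kappa}z-z^\kappa\}\le\rho.\tag{7}$$

The lemma is trivial if $H>n$. Otherwise take $\rho=(H/n)^\theta$, so that $H/h=\sigma n\rho$ and $n\rho\ge H$. The variables $(h-\mu_i)_+$ lie in $[0,1]$, so

$$\mathbb P\Big(\sum_i(h-\mu_i)_+>3n\rho\Big)\le e^{(e-1)n\rho-3n\rho}\le e^{-H}.$$

Outside the two exceptional events, (6) is at most $(\frac34+4\sigma)n\rho$. □

A *partial labeling* is an element $y$ of $\{0,1,*\}^n$. A *completion* of $y$ is an element of $\{0,1\}^n$ that agrees with $y$ wherever $y_i\ne*$. A family of partial labelings *shatters* $T\subset\{1,\dots,n\}$ if its restrictions to $T$ include all of $\{0,1\}^T$. The next lemma is due to Alon, Hanneke, Holzman and Moran (2021). We give their argument because we need the dependence on $n/v$.

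**Lemma 5.3** *Let $\mathcal H$ be a family of partial labelings that shatters no set of more than $v$ indices, where $1\le v\le n$. There is a set of at most $\exp(2v\log^2(en/v))$ labelings that contains a completion of each member of $\mathcal H$.*

**Proof.** For a family $\mathcal K$, let $N(\mathcal K)$ be the number of sets it shatters, and let $\mathcal K_{i,z}=\{y\in\mathcal K:y_i=z\}$. Then

$$N(\mathcal K_{i,0})+N(\mathcal K_{i,1})\le N(\mathcal K).$$

Indeed, a set shattered by either subfamily omits $i$. If both shatter $T$, then $\mathcal K$ shatters both $T$ and $T\cup\{i\}$.

Given $y\in\mathcal H$, start with $\mathcal K=\mathcal H$ and run through $i=1,\dots,n$. Propose the $z\in\{0,1\}$ with the larger $N(\mathcal K_{i,z})$, taking $0$ in case of a tie. If $y_i=1-z$, make a *correction*: output $y_i$ and replace $\mathcal K$ by $\mathcal K_{i,y_i}$. Otherwise output $z$. The output is a completion of $y$, and it is determined by the positions of the corrections.

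Each correction at least halves $N(\mathcal K)$, which remains positive because $y\in\mathcal K$. So there are at most $L=\log_2\sum_{j\le v}\binom nj$ corrections, and $v\le L\le n\wedge v\log_2(en/v)$. The number of outputs is at most $(en/L)^L\le(en/v)^L$. □

The following decomposition is the main step. It expands $g_f$ in base $3/2$ with digits $0$ and $1$. In this base there is a range of values for which either digit is allowed, and we use that freedom to keep the number of digit patterns small.

**Lemma 5.4** *Fix $x_1,\dots,x_n$ and $B>0$. Let $\beta_j=(2/3)^j$ and $v_j=V(2B/\beta_j)\wedge n$. There are sets $\mathcal D_j\subset\{0,1\}^n$, $j\ge1$, with*

$$\log|\mathcal D_j|\le H_j:=2n\sum_{l\le j}\omega(v_l/n),$$

*such that every $f$ with $I(f)\le B$ satisfies*

$$(g_f(x_i))_{i\le n}=\sum_{j\ge1}\beta_jd^{(j)}\quad\text{for some }d^{(j)}\in\mathcal D_j .$$

**Proof.** We construct successively finer partitions of $\{f:I(f)\le B\}$. Before step $j$, the members of a cell share digits $d^{(1)},\dots,d^{(j-1)}$. With $a=\sum_{l<j}\beta_ld^{(l)}$, they satisfy

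$$a_i\le g_f(x_i)\le a_i+3\beta_j\quad\text{for all }i.\tag{8}$$

For $j=1$ this holds with a single cell, since $3\beta_1=2$.

Fix a cell. Give each $f$ in it the partial labeling that equals $1$ where $g_f(x_i)>a_i+2\beta_j$, equals $0$ where $g_f(x_i)<a_i+\beta_j$, and equals $*$ elsewhere.

Suppose these labelings shatter $T$. For each sign vector $e$ on $T$, the cell contains $f$ and $f'$ with

$$e_i\big(g_f(x_i)-g_{f'}(x_i)\big)\ge\beta_j,\qquad i\in T .$$

Clipping is non-decreasing and 1-Lipschitz. So $u=(f'-f)/\beta_j$ satisfies $e_if^*(x_i)u(x_i)\ge1$ on $T$, and $I(u)\le2B/\beta_j$. Lemma 3.1 gives $|T|\le v_j$.

By Lemma 5.3, the cell splits into at most $\exp(2n\omega(v_j/n))$ parts, each with a common completion $d^{(j)}$. If $d_i^{(j)}=1$, then $g_f(x_i)\ge a_i+\beta_j$. If $d_i^{(j)}=0$, then $g_f(x_i)\le a_i+2\beta_j$. Since $2\beta_j=3\beta_{j+1}$, (8) holds at the next step.

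After step $j$ there are at most $e^{H_j}$ cells. Let $\mathcal D_j$ consist of their $j$th digits. The expansion converges to $g_f$ by (8). □

**Lemma 5.5** *Assume Condition A and let $B>0$. With probability at least $1-n^{-2}$,*

$$\sup_{I(f)\le B}\frac1n\sum_i\xi_ig_f(X_i)\le720\,\sigma\Delta_n(B).$$

**Proof.** Apply Lemma 5.4 at $X_1,\dots,X_n$, and Lemma 5.2 to each $\mathcal D_j$. Since $H_j\ge2j\log^2(e^2n)$, the exceptional probabilities sum to at most $n^{-2}$.

As $\frac12\le\theta\le1$, the map $z\mapsto z^\theta$ is subadditive and $\omega(z)^\theta\le4\omega(z^\theta)$. Also $\sum_{j\ge l}\beta_j=3\beta_l$. Put $s_l=2/\beta_l$. The supremum is then at most

$$5\sigma\sum_j\beta_j(H_j/n)^\theta\le40\sigma\sum_j\beta_j\sum_{l\le j}\omega(r_n(s_lB))=120\sigma\sum_l\beta_l\,\omega(r_n(s_lB)).$$

Finally $\beta_l=6\int_{s_l}^{s_{l+1}}s^{-2}ds$, so the last sum is at most $6\Delta_n(B)$. □

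**Proof of Theorem 2.1(a).** Apply Lemma 5.5 to $B_l=2^lB$ for $l=0,\dots,n-1$. Recall that $\Delta_n(B_l)/B_l\le\Delta_n(B)/B$. So with probability at least $1-1/n$, the supremum over $I(f)\le B_l$ is at most $\lambda B_l/4$ for each $l$. On this event consider

$$\frac1n\sum_i\xi_ig_f(X_i)-\frac{\lambda I(f)}2.\tag{9}$$

If $I(f)\le B$, it is at most $\lambda B/4$. If $B_{l-1}<I(f)\le B_l$, it is at most $0$. By (5) we have $\lambda B\ge8/n$, so for $I(f)>B_{n-1}$ it is at most $2-\lambda B_{n-1}/2\le0$.

Off the event, (9) is at most $2$. Its supremum therefore has expectation at most $\lambda B/4+2/n\le\lambda B/2$.

Now use Lemma 5.1 with the pairs $(g_f,\lambda I(f))$. For $\hat f_\lambda$, the left side is $\mathbb E\,\mathcal E([\hat f_\lambda])$ by (1). For every $f$,

$$\frac1n\sum_iZ_ig_{\hat f_\lambda}(X_i)+\lambda I(\hat f_\lambda)\le R_n(f)-R_n(f^*)+\lambda I(f),$$

and the right side has mean $\mathcal E(f)+\lambda I(f)$. □

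**Proof of Theorem 2.1(b).** Let $n_1=\lceil n/2\rceil$ and $\lambda_0=2880\,\sigma\Delta_{n_1}(B)/B$. Since $r_{n_1}\le2r_n$, we have $\Delta_{n_1}\le2\Delta_n$. As $\mathcal E(\tilde f_n)\le2$, we may assume $\lambda_0B\le2$.

Then $2^{-n}\le\lambda_0\le2^n$, so the grid contains a $\lambda\in[\lambda_0,2\lambda_0]$. By (a), the corresponding candidate has expected SVM excess risk at most $2\inf_{I(f)\le B}\mathcal E(f)+8\lambda_0B$.

Condition on the first $n_1$ observations. On the remaining ones, apply Lemma 5.1 to the $2n+1$ candidates with $J=0$, and Lemma 5.2 to the vectors $g/2$ with $H=\log(2n+1)$. It follows that $\mathbb E\,\mathcal E(\tilde f_n)$ is at most twice the expected excess risk of any fixed candidate, plus $C\sigma(\log n/n)^\theta$. By (5), the last term is at most $C\sigma\Delta_n(B)$. □

**Proof of Theorem 4.1.** For $a\in\mathcal A$ we have $|f_a|\le1$, so we may assume $\rho\le1$. The constraint gives

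$$g_{f_a}=2\sum_k\big(a_k^+\psi_k1\{f^*=-1\}+a_k^-\psi_k1\{f^*=1\}\big).$$

This is a non-negative combination of $2m$ fixed functions with values in $[0,1]$. Apply (6) to them, with $H=\log(2mn)$ and $h=\rho^{1-1/\kappa}/\sigma$. Then $H/(nh)=\sigma\rho/N$. Multiply by $2a_k^\pm$ and add. With probability at least $1-e^{-H}$, for all $a\in\mathcal A$,

$$\frac1n\sum_i\xi_ig_{f_a}(X_i)-\frac{\lambda|a|}2\le\frac1{2n}\sum_i(h-\mu_i)_+ .$$

By (7), the supremum of the left side has expectation at most $\rho/2+2e^{-H}\le\rho$. Apply Lemma 5.1 as in the proof of Theorem 2.1(a). □

## 6 Proof of Theorems 2.2 and 2.3

All lower bounds use the following construction. Fix $t$ with $k=V(t)\wedge n\ge2$. Take an integer $\nu$ with $k/4\le\nu\le k-1$, and $t$-shattered points $x_0,\dots,x_\nu$. Put

$$h=\tfrac12(\nu/n)^{1-\theta},\qquad w=\frac1{8h^2},\qquad q=\frac wn,\qquad\delta=\nu qh=\tfrac14(\nu/n)^\theta\ge\frac{r_n(t)}{16}.$$

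Then $w\ge\frac12$, $\nu q\le\frac12$ and $h=\frac12(2\nu q)^{\kappa-1}$.

A *test distribution* gives mass $q$ to each of $x_1,\dots,x_\nu$, with $\eta(x_i)=(1\pm h)/2$. It may give a mass $q'\le\frac18$ to one further point $x'$, with $\eta(x')=0$. The remaining mass, at least $\frac14$, is at $x_0$, with $\eta(x_0)=1$.

Condition A holds with $\sigma=2$. Indeed, if $A$ has mass $a$ on $x_1,\dots,x_\nu$ and mass $a'$ elsewhere, then

$$\int_A\mu\,dQ=ha+a'\ge\tfrac12(a^\kappa+a'^\kappa)\ge\big((a+a')/2\big)^\kappa.$$

For a given $i\ge1$, let $\mathbb P_0$ be the law of the sample when $\eta(x_i)$ is changed to $\frac12$. By the Cauchy–Schwarz inequality, every event $F$ satisfies

$$\mathbb P(F)\ge\mathbb P_0(F)^2\Big(1+\frac{qh^2}{1-h^2}\Big)^{-n}\ge e^{-1/6}\,\mathbb P_0(F)^2\ge\tfrac45\,\mathbb P_0(F)^2.\tag{10}$$

**Proof of Theorem 2.2.** Take $t=B$ and no point $x'$. All $2^\nu$ test distributions belong to $\mathcal P(B)$. Choose one uniformly at random. Given the signs at the other points, the two events of misclassifying $x_i$ are complementary. By (10), their average probability is at least $\frac15$. Each such error costs $qh$, so $M_n(B)\ge\delta/5$.

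For the upper bound, let $N=\lceil n/2\rceil$. To predict at $x$, form the set $S=\{X_1,\dots,X_{2N-1},x\}$. Let $\mathcal C$ consist of the $\pm1$-valued functions on $S$ that are restrictions of some $f$ with $I(f)\le B$. Average the members of $\mathcal C$ that make the fewest errors on the first $N$ observations, and evaluate the average at $x$. This defines $\hat f(x)\in[-1,1]$.

By Sauer's lemma, $\log|\mathcal C|\le H:=(V(B)\wedge2N)\log(2eN)$. Apply Lemma 5.1, with sample size $N$ and $J=0$, to the functions $1-f^*f$ with $f$ in the convex hull of $\mathcal C$. The second sample consists of observations $N+1,\dots,2N-1$ and a test observation.

By exchangeability of the second sample, the left side in Lemma 5.1 is $\mathbb E\,\mathcal E(\hat f)$. The first term on the right is at most $0$, since $f^*|_S\in\mathcal C$ a.s. By Lemma 5.2, the second is at most

$$40\sigma(H/N)^\theta+16e^{-H}\le C\sigma\,r_n(B)\log n.\qquad\square$$

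The next lemma shows that a small $\lambda$ forces every convex loss to fit the noise.

**Lemma 6.1** *Consider a test distribution with $\eta(x_i)=(1+h)/2$ for all $i\ge1$. Suppose that for each $T\subset\{x_1,\dots,x_\nu\}$, some $u$ with $I(u)\le t$ equals $1_T$ on the support of $Q$. Then there is a random variable $U\in[0,\delta]$ with $\mathbb EU\ge\delta/400$ such that, for all $\lambda>0$ and all $\ell$ satisfying Condition L,*

$$\mathcal E_0(\hat f_\lambda^\ell)\ge U-\lambda t .$$

**Proof.** Let $S_i$ be the sum of the labels observed at $x_i$. Call $x_i$, $i\ge1$, *misleading* if $S_i\le-\sqrt w/2$. Let $U$ be $qh$ times the number of misleading points.

Under $\mathbb P_0$, the variable $S_i$ is symmetric, with second moment $w$ and fourth moment at most $w+3w^2\le5w^2$. The Paley–Zygmund inequality gives $\mathbb P_0(S_i\le-\sqrt w/2)\ge9/160$. So $\mathbb EU\ge\delta/400$ by (10).

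Write $\hat f=\hat f^\ell_\lambda$, and let $T$ be the set of misleading points with $\hat f(x_i)\ge0$. The other misleading points are misclassified, so $\mathcal E_0(\hat f)\ge U-qh|T|$. If all labels are equal, $T$ is empty. Otherwise $\hat f$ is a minimizer.

The total loss at $x_i$ is a convex function of $f(x_i)$, with derivative $-S_i$ at $0$. For $x_i\in T$, its left derivative at $\hat f(x_i)$ is therefore at least $\sqrt w/2$. Compare $\hat f$ with $\hat f-\tau u$ and let $\tau\downarrow0$. This gives

$$\frac{|T|\sqrt w}{2n}\le\lambda t .$$

Hence $qh|T|\le2h\sqrt w\,\lambda t\le\lambda t$. □

When there is no point $x'$, the hypothesis of the lemma holds even with $I(u)\le t/2$. Take $u=(1+f)/2$, where $f$ interpolates $2\cdot1_T-1$.

**Proof of Theorem 2.3(a).** Let $\mathcal R$ denote the supremum. The distribution of Lemma 6.1 without $x'$ has a constant Bayes rule. Hence

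$$\mathcal R\ge r_n(t)/6400-\lambda t\qquad\text{for all }t\ge b.\tag{11}$$

Next take two points with separation cost $b$, and noiseless labels $+1$ and $-1$. Give the negative point mass $\pi=(1\wedge\lambda b)/4$. This distribution is in $\mathcal P(b)$. Let $\hat\pi$ be the empirical frequency of the negative point. By Markov's inequality, $\hat\pi<2\pi$ with probability at least $\frac12$.

We show that the negative point is then misclassified. This is clear if $\hat\pi=0$. Otherwise the values $z_+,z_-$ of the estimator at the two points minimize

$$(1-\hat\pi)\ell(z_+)+\hat\pi\,\ell(-z_-)+\tfrac12\lambda b\,|z_+-z_-| .$$

The slopes of $\ell$ are at most $-1$ on the negative half-line and at least $-1$ on the positive half-line. Suppose $z_-<0$. If $z_+>z_-$, raising $z_-$ changes the objective at rate at most $\hat\pi-\lambda b/2<0$. If $z_+\le z_-$, raising both values changes it at rate at most $2\hat\pi-1<0$. Both are impossible, so $z_-\ge0$. Thus

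$$\mathcal R\ge(1\wedge\lambda b)/8.\tag{12}$$

If $\lambda b\ge1$ we are done, since $\bar r_n\le1$. Otherwise (11) and (12) give $r_n(t)\,b/t\le C\mathcal R$ for all $t\ge b$, and (4) gives $\bar r_n(b)\le C\mathcal R$. The second inequality in (a) follows from concavity. □

**Proof of Theorem 2.3(b).** At least half of a shattered set in $\mathcal X\times\{0,1\}$ has a common value of $z$, and $\psi_*$ is constant there. So $V$ at most doubles.

By (4), there is a $t\ge B$ with $r_n(t)B/t\ge\bar r_n(B)/3$. Use the distribution of Lemma 6.1 on the points $(x_i,0)$, with

$$x'=(x_0,1),\qquad q'=\frac{\delta B}{1600\,t}.$$

Bayes rule is $1-B\psi_*$, so $P\in\mathcal P(B)$. The functions $u=(1+f)/2$ above do not depend on $z$. They therefore vanish at $x'$, and Lemma 6.1 applies.

Let $\hat q$ be the empirical frequency of $x'$. Suppose $\mathcal E_0(\hat f^\ell_\lambda)<q'$. Then both $(x_0,0)$ and $(x_0,1)$ are classified correctly, so the coefficient of $\psi_*$ is negative. Raising it affects the loss only at $x'$, and changes the objective at rate at most $2\hat q/B-\lambda$. Hence $\lambda\le2\hat q/B$. Lemma 6.1 then gives

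$$\mathcal E_0(\hat f^\ell_\lambda)\ge W:=U-2t\hat q/B .$$

Since $W\le\delta$ and $q'\le\delta$, we conclude that

$$\inf_\lambda\mathcal E_0(\hat f^\ell_\lambda)\ge q'\wedge W_+\ge q'W/\delta.\tag{13}$$

Now $\mathbb EW\ge\delta/400-2tq'/B=\delta/800$. So the expectation of the infimum is at least $q'/800\ge c\,\bar r_n(B)$. □

**Proof of Theorem 2.3(c).** By (4), it suffices to prove the lower bound $c\,r_n(t)/(t\log n)$ for each $t\ge2$. If $t>n$ or $V(t)=2$, it follows from Theorem 2.2. So let $t\le n$ and $k=V(t)\wedge n\ge3$.

Take a non-constant $\psi\in\Psi$. It is constant on $\nu+1=\lceil k/2\rceil$ points of a $t$-shattered set, which we use as $x_0,\dots,x_\nu$. Let $x'$ be a point where $\psi$ takes its other value, and put $\chi=1\{\psi=\psi(x')\}$. Then $I(\chi)\le1$.

Use the distribution of Lemma 6.1 with $q'=c_0\delta/(t\log n)$, where $c_0$ is a small universal constant. Bayes rule is $1-2\chi$, so $P\in\mathcal P(2)$. The functions $u=(1+f)/2$ above satisfy $|u(x')|=|u(x')-u(x_0)|\le t/2$. So the functions $u-u(x')\chi$ meet the hypothesis of Lemma 6.1.

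Put $\Xi=\max_{1\le i\le\nu}|S_i|/(wh)$. Each $S_i$ has mean $wh=\sqrt{w/8}\ge\frac14$ and variance at most $w$. Bernstein's inequality gives $\mathbb E\,\Xi\le C\log n$.

Suppose $\mathcal E([\hat f_\lambda])<q'$. Then $\hat f_\lambda(x')<0$ and $\hat f_\lambda(x_0)>\frac12$, so $I(\hat f_\lambda)\ge\frac12$. Let $g_i=1-[\hat f_\lambda](x_i)$, so that $qh\sum_{i\ge1}g_i<q'$. With $\hat q$ as in (b), comparison with the constant function $1$ yields

$$\frac\lambda2\le R_n(1)-R_n([\hat f_\lambda])\le2\hat q+\frac1n\sum_{i\ge1}|S_i|g_i\le2\hat q+\Xi q'.$$

By Lemma 6.1 and (1),

$$\mathcal E([\hat f_\lambda])\ge W:=U-t(4\hat q+2\Xi q').$$

If $c_0$ is small enough, $\mathbb EW\ge\delta/800$. As in (13), it follows that

$$\mathbb E\inf_\lambda\mathcal E([\hat f_\lambda])\ge\frac{q'}{800}\ge\frac{c\,r_n(t)}{t\log n}.\qquad\square$$
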